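# Maximum likelihood density estimation with nonnegative splines: comparison with kernel methods and rates of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximum likelihood estimator of a density over cones of nonnegative tensor product splines of degree $k\ge2$ with evenly spaced knots. For every density on $\mathbb R^d$, every sample size, and every $1\le p<\infty$, its $L_p$ risk is at most a constant times that of the normal or Epanechnikov kernel estimator whose bandwidth equals the mesh size. The constant does not depend on the density, the sample size, or the mesh. With a data-driven mesh, the $L_1$ risk is within a constant factor of the kernel risk at the best nonrandom bandwidth. We then consider Hölder densities of order $s\le k+1$ on a cube, which are allowed to vanish, and the cone of all nonnegative splines. In one variable the estimator attains the minimax rate in every $L_p$ norm, including the supremum norm. In several variables this remains true for $s\le2$, for densities with a nonnegative Hölder extension. It fails in the supremum norm for every $s>2$, on sufficiently large Hölder balls, whatever nonrandom mesh is used. The proofs rest on a weighted form of the optimality condition, which shows that the estimator is a local smoother.

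**Keywords:** splines, density estimation, maximum likelihood, kernel estimators, nonnegative polynomials, minimax rates

## 1 Introduction

We consider the estimation of a density by maximizing the likelihood over nonnegative polynomial splines. Papp and Alizadeh (2014) showed that in one variable this problem can be solved by second order cone or semidefinite programming, without approximating the nonnegativity constraint. In their simulations the $L_1$ error of the estimator was often comparable to that of optimally tuned normal and Epanechnikov kernel estimators. It was smaller for a very smooth density, and larger for the two roughest ones.

These experiments raise two questions. How much worse than a kernel estimator can the spline estimator be? Does it make full use of the smoothness of the density? The difficulty in both lies in the regions where the density is small. These are the regions where the nonnegativity constraint matters, and the likelihood gives them unbounded weight. A few observations there could conceivably distort the fit elsewhere.

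We answer the first question for all densities: the loss is at most a constant factor. The answer to the second depends on the dimension. It is positive in one variable, and in general negative in two or more.

Section 2 defines the estimators and states the locality theorem. Section 3 contains the comparison with kernel estimators, and Section 4 the rates of convergence. The proofs are in the appendices.

### 1.1 Past work and our contribution

The consistency of sieve maximum likelihood estimators goes back to Geman and Hwang (1982). Their rates are usually obtained in Hellinger distance (Wong and Shen, 1995; Birgé and Massart, 1998; Baraud and Birgé, 2018). For $s$-smooth densities that may vanish, this route gives the $L_1$ bound $n^{-s/(2s+2d)}$ up to logarithms, whereas the minimax rate is $n^{-s/(2s+d)}$. The Hellinger risk of such classes is itself of slower order (Birgé, 1986), so a different method is needed.

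Sharp results in stronger norms are available for log-spline models (Stone, 1990). These require a density bounded away from zero, as does the recent analysis of Hou et al. (2026). Giné and Nickl (2010) study linear spline projections, which need not be nonnegative. Giné and Sang (2010) obtain optimal uniform rates with nonnegative variable bandwidth estimators, away from regions of low density. The closest precedent for our comparison theorem is due to Eggermont and LaRiccia (1999), who compare Good's penalized likelihood estimator pointwise with a two-sided exponential kernel estimator. Their argument uses the differential equation of that particular estimator.

Our contributions are the following.

**A comparison without assumptions on the density.** Theorem 2 needs no smoothness, positivity, or tail condition, and holds for every sample size. It covers the cone of all nonnegative splines as well as the Bernstein and B-spline cones. Thus risk bounds for the usual nonnegative kernels, such as those in Devroye and Györfi (1985), transfer to these estimators up to a constant.

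**Optimal rates in the presence of zeros.** In one variable, and with the cone of all nonnegative splines, Theorem 3 gives the minimax rate for every order of smoothness up to $k+1$.

**A failure in several variables.** Theorem 4 shows that for $d\ge2$ the gap left by the Hellinger bound is largely real. For large $s$ the estimator uses only about half of the available smoothness in the worst case.

Several ingredients are borrowed. The exponential locality of linear spline projections is classical (Douglas et al., 1975; Shadrin, 2001), and the use of slowly varying weights comes from finite element analysis (Nitsche, 1977). Lemma 3 is a strong converse inequality in the sense of Ditzian and Ivanov (1993), proved by the Fourier method of Shapiro (1968). Joining polynomials into a spline under one-sided constraints goes back to Beatson (1982).

## 2 Cones of splines and maximum likelihood

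### 2.1 The estimators

Fix a dimension $d\ge1$ and a degree $k\ge2$. For a mesh size $h>0$, the *cells* are the cubes $h(i+[0,1)^d)$, $i\in\mathbb Z^d$. We write $|Q-Q'|$ for the maximum norm distance between the centers of two cells, divided by $h$. The cube concentric with $Q$ of side $ah$ is denoted by $aQ$.

A *spline* is a linear combination of the tensor product B-splines $B_i$ of degree $k$ and continuity $C^{k-1}$ on this grid, normalized by $\sum B_i=1$. On each cell it belongs to $\Pi$, the space of polynomials of degree at most $k$ in each variable.

**Definition 1.** A closed convex cone $\mathcal C\subset\Pi$ is *admissible* if its members are nonnegative on $[0,1]^d$ and it contains the polynomial pieces of the B-splines, rescaled to $[0,1]^d$. The *exact* cone consists of all members of $\Pi$ that are nonnegative on $[0,1]^d$.

The cone generated by the Bernstein basis is admissible (Papp and Alizadeh, 2014, Theorem 2), and so is every closed convex cone between it and the exact cone.

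Let $X_1,\dots,X_n$ be independent with density $f$, distribution $P$, and empirical measure $\mu$. Let $\Omega$ be a bounded box that is a union of cells and contains the sample. It may depend on the sample. Denote by $\mathcal K$ the cone of splines on $\Omega$ whose rescaled pieces lie in $\mathcal C$. The estimator $\hat f_h$ is any solution of

$$
\max\Big\{\sum_{i=1}^n\log g(X_i)\ \Big|\ g\in\mathcal K,\ \int_\Omega g=1\Big\},\tag{1}
$$

extended by zero outside $\Omega$. A solution exists by compactness, and it is positive at the observations. Our results hold for every measurable choice of solution.

### 2.2 Locality

Let $\mathcal A_Q$ be the class of sets $Q\cap\{q_1>0\}\cap\{q_2>0\}$ with $q_1,q_2\in\Pi$. The *discrepancy* of a signed measure $\nu$ on the cell $Q$ is

$$
\|\nu\|_Q=\sup_{A\in\mathcal A_Q}|\nu(A)|.
$$

We identify a function $g$ with the measure $g\,dx$. A *harmonic quadratic* is a polynomial of total degree at most two with zero Laplacian. In one variable it is an affine function.

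The first theorem is deterministic. It says that wherever the data resemble a harmonic quadratic, so does the estimator.

**Theorem 1.** *Let $\mathcal C$ be admissible, and let $\nu$ be a locally finite nonnegative measure on $\mathbb R^d$ that agrees with $\mu$ on $\Omega$. For each cell $Q$ of $\mathbb R^d$ choose a harmonic quadratic $\ell_Q$, and put*

$$
\varepsilon_Q=h^{-d}\max_{|Q'-Q|\le1}\|\nu-\ell_Q\|_{Q'}.
$$

*There are constants $C,\gamma>0$, depending only on $d$ and $k$, such that for every cell $Q\subset\Omega$,*

$$
\sup_Q|\hat f_h-\ell_Q|\le C\sum_{Q'}e^{-\gamma|Q-Q'|}\varepsilon_{Q'}.
$$

The proof is in Appendix C.

## 3 Comparison with kernel estimators

### 3.1 A fixed mesh

By a *kernel* we mean a bounded probability density $K$ on $\mathbb R^d$ that is bounded away from zero on some ball, and has finite moments of all orders, mean zero, and covariance proportional to the identity. The normal and Epanechnikov kernels qualify. The kernel estimator is

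$$
\tilde f_h(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big).
$$

**Theorem 2.** *Let $K$ be a kernel and $1\le p<\infty$. There is a constant $C=C(d,k,p,K)$ such that for every admissible cone, every density $f$ on $\mathbb R^d$, every $n\ge1$, and every $h>0$,*

$$
\mathbb E\|\hat f_h-f\|_p^p\le C\,\mathbb E\|\tilde f_h-f\|_p^p .
$$

The proof is in Appendix D. In particular, $\hat f_h$ is consistent in $L_1$ for every density when $h\to0$ and $nh^d\to\infty$, because $\tilde f_h$ is.

### 3.2 Mesh size selection

The mesh can be chosen from the data as follows. Let $n\ge4$, and let $D$ be the distance from $X_1$ to its nearest neighbor among the first $\lceil n/2\rceil$ observations. For each power of two $h\in[D/\sqrt d,\,n^2D]$, solve (1) with these observations. Use the remaining observations to select one of the solutions by the minimum distance rule of Devroye and Lugosi (2001, Chapter 6). Call the result $\hat f^*$.

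**Corollary 1.** *For every kernel $K$ there is a constant $C=C(d,k,K)$ such that for every admissible cone, every density $f$, and every $n\ge4$,*

$$
\mathbb E\|\hat f^*-f\|_1\le C\inf_{h>0}\mathbb E\|\tilde f_h-f\|_1 .
$$

The proof is also in Appendix D.

## 4 Rates of convergence for smooth densities

In this section $\Omega$ is the unit cube and $1/h$ is an integer. For $s>0$ put $r=\lceil s\rceil-1$. The Hölder norm of order $s$ is the largest of the supremum norms of the derivatives of order at most $r$ and the $(s-r)$-Hölder constants of those of order $r$.

Let $\mathcal F^s(L)$ consist of the densities on the cube that are restrictions of nonnegative functions on $\mathbb R^d$ of Hölder norm at most $L$. No positive lower bound is imposed. For $L>1$ the minimax $L_p$ risk over this class has order $h_n^s$, where

$$
h_n=n^{-1/(2s+d)}\quad(p<\infty),\qquad h_n=(\log n/n)^{1/(2s+d)}\quad(p=\infty);
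$$

see, for example, Giné and Nickl (2016).

### 4.1 Optimal rates

**Theorem 3.** *Let $1\le p\le\infty$, $n\ge2$, and $h=1/\lceil1/h_n\rceil$. Suppose that either*

*(a) $0<s\le2$, the dimension is arbitrary, and the cone is admissible; or*

*(b) $0<s\le k+1$, $d=1$, and the cone is exact.*

*Then*

$$
\sup_{f\in\mathcal F^s(L)}\mathbb E\|\hat f_h-f\|_p\le C(d,k,s,p,L)\,h_n^s .
$$

*In case (b) the bound holds for all densities of Hölder norm at most $L$ on $[0,1]$, whether or not they have a nonnegative extension.*

The proof is in Appendix E. For example, the cubic spline estimator of Papp and Alizadeh (2014) attains the $L_1$ rate $n^{-4/9}$ for densities with four bounded derivatives, whatever their zero sets.

### 4.2 Loss of smoothness in several variables

**Theorem 4.** *Let $d\ge2$, $2<s\le k+1$, and $1\le p\le\infty$, and let the cone be exact. For an integer $j$ with $2\le 2j<s$, put*

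$$
\sigma=\frac s2+\frac s{4j}+j-\frac12+\frac1p .
$$

*If $L\ge L_0(d,s)$, then there is a constant $c>0$ such that for all sufficiently large $n$,*

$$
\inf_h\ \sup_{f\in\mathcal F^s(L)}\mathbb E\|\hat f_h-f\|_p\ge c\,n^{-\sigma/(2\sigma+d)},\tag{2}
$$

*where the infimum is over nonrandom mesh sizes. For $p=1$, the left-hand side is at most $C(\log^3n/n)^{s/(2s+2d)}$.*

The proof is in Appendix F. The upper bound is the Hellinger bound mentioned in Section 1.1, and corresponds to $\sigma=s/2$. Taking $j=\lceil\sqrt s/2\rceil$ in (2) gives $\sigma\le s/2+\sqrt s+3/2$.

For $p=\infty$ and $j=1$ we have $\sigma=(3s+2)/4<s$. Together with Theorem 3, this settles the case of the supremum norm.

**Corollary 2.** *Let $0<s\le k+1$, let $L$ be sufficiently large, and let the cone be exact. Some nonrandom sequence of mesh sizes makes $\hat f_h$ minimax rate optimal over $\mathcal F^s(L)$ in the supremum norm if and only if $d=1$ or $s\le2$.*

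## 5 Discussion

The results account for both sides of the experiments of Papp and Alizadeh (2014). On rough densities the spline estimator can lose to a kernel estimator by at most a constant factor, with either the exact or the Bernstein cone. On smooth univariate densities the exact cone achieves the full order of the spline space. The choice of cone matters here, since splines with nonnegative B-spline coefficients can have uniform approximation error of order $h^2$ (de Boor and Daniel, 1974).

The failure in several variables has a simple cause. When the density nearly vanishes on a hyperplane, the likelihood rewards a very accurate fit on that hyperplane. If the hyperplane is slightly tilted against the grid, the spline can obtain this fit at the price of large errors nearby.

We have not optimized the constants, so the theorems do not predict which estimator wins in a given simulation. Corollary 1 uses sample splitting and the best nonrandom bandwidth, whereas the experiments used cross-validation and the best bandwidth for each sample. The exact rates for $d\ge2$ and $s>2$ remain open.

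## References

Baraud, Y. and Birgé, L. (2018). Rho-estimators revisited: general theory and applications. *Ann. Statist.*, 46:3767–3804.

Beatson, R. K. (1982). Restricted range approximation by splines and variational inequalities. *SIAM J. Numer. Anal.*, 19:372–380.

Birgé, L. (1986). On estimating a density using Hellinger distance and some other strange facts. *Probab. Theory Related Fields*, 71:271–291.

Birgé, L. and Massart, P. (1998). Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*, 4:329–375.

Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 9:323–375.

de Boor, C. and Daniel, J. W. (1974). Splines with nonnegative B-spline coefficients. *Math. Comp.*, 28:565–568.

Devroye, L. and Györfi, L. (1985). *Nonparametric Density Estimation: The $L_1$ View*. Wiley.

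Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.

Ditzian, Z. and Ivanov, K. G. (1993). Strong converse inequalities. *J. Anal. Math.*, 61:61–111.

Douglas, J., Dupont, T., and Wahlbin, L. (1975). The stability in $L^q$ of the $L^2$-projection into finite element function spaces. *Numer. Math.*, 23:193–197.

Eggermont, P. P. B. and LaRiccia, V. N. (1999). Optimal convergence rates for Good's nonparametric maximum likelihood density estimator. *Ann. Statist.*, 27:1600–1615.

Geman, S. and Hwang, C.-R. (1982). Nonparametric maximum likelihood estimation by the method of sieves. *Ann. Statist.*, 10:401–414.

Giné, E. and Nickl, R. (2010). Adaptive estimation of a distribution function and its density in sup-norm loss by wavelet and spline projections. *Bernoulli*, 16:1137–1163.

Giné, E. and Nickl, R. (2016). *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge University Press.

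Giné, E. and Sang, H. (2010). On the estimation of smooth densities by strict probability densities at optimal rates in sup-norm. arXiv:1006.0971.

Hou, Y., Zhao, Z., Li, Y., and van der Laan, M. (2026). HAL-MLE log-splines density estimation (Part I: univariate). arXiv:2602.16259.

Nitsche, J. (1977). $L_\infty$-convergence of finite element approximations. In *Mathematical Aspects of Finite Element Methods*, Lecture Notes in Mathematics 606. Springer.

Papp, D. and Alizadeh, F. (2014). Shape-constrained estimation using nonnegative splines. *J. Comput. Graph. Statist.*, 23:211–231.

Schumaker, L. L. (1981). *Spline Functions: Basic Theory*. Wiley.

Shadrin, A. Yu. (2001). The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence: a proof of de Boor's conjecture. *Acta Math.*, 187:59–137.

Shapiro, H. S. (1968). A Tauberian theorem related to approximation theory. *Acta Math.*, 120:279–292.

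Stone, C. J. (1990). Large-sample inference for log-spline models. *Ann. Statist.*, 18:717–741.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.*, 23:339–362.

## A Splines and empirical measures

Below, $c$ and $C$ denote positive constants that depend only on the fixed parameters of the statement being proved. We abbreviate $\hat f_h$ to $\hat f$.

We use the equivalence of norms on polynomials of bounded degree, and two standard facts about B-splines (Schumaker, 1981). First, if $g=\sum g_iB_i$ and the support of $B_i$ contains the cell $Q$, then $|g_i|\le C\sup_Q|g|$. Second, let $h=1$ and let $\xi_i$ be the center of the support of $B_i$. Since $k\ge2$, every quadratic $q$ satisfies

$$
\sum_iq(\xi_i)B_i=q+\frac{k+1}{24}\Delta q.\tag{3}
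$$

Put $Z_Q=\|\mu-P\|_Q$, $N_Q=n\mu(Q)$, and $\lambda=\log n/n$. The class $\bigcup_Q\mathcal A_Q$ has Vapnik–Chervonenkis dimension bounded in terms of $d$ and $k$. The following are therefore special cases of van der Vaart and Wellner (1996, Theorem 2.14.1) and Boucheron et al. (2005, Theorem 5.1).

**Proposition 1.** *For $1\le p<\infty$,*

$$
\mathbb EZ_Q^p\le Cn^{-p}\,\mathbb EN_Q^{p/2}.\tag{4}
$$

*For $n\ge2$ there is an event $\mathcal E$ of probability at least $1-n^{-2}$ on which*

$$
|\mu(A)-P(A)|\le C\big(\sqrt{\lambda P(A)}+\lambda\big)\quad\text{for all }Q\text{ and all }A\in\mathcal A_Q.\tag{5}
$$

## B A weighted form of the optimality condition

Take $h=1$. For $u\in\mathcal K$, differentiate the objective of (1) along $(\hat f+tu)/(1+t\int u)$ at $t=0$. This gives $\int u/\hat f\,d\mu\le\int u$, with equality for $u=\hat f$. Hence

$$
\int\frac v{\hat f}\,d\mu\le\int_\Omega v\qquad\text{whenever }\hat f+v\in\mathcal K.\tag{6}
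$$

Fix a spline $g\in\mathcal K$ that is positive almost everywhere on $\Omega$. It need not integrate to one. Put

$$
e=g-\hat f,\qquad M=\max(\hat f,g/3),\qquad\varphi=g/M-1,
$$

with $\varphi=0$ where $M=0$. For a cell $Q\subset\Omega$ define

$$
G_Q=\sup_Qg,\qquad E_Q=\sup_Q|e|,\qquad\delta_Q=\|\mu-g\|_Q,
$$

$$
H_Q=\int_Q\frac{e^2}{\hat f+g},\qquad D_Q=\Big(\Big|\int_Q\varphi\,d(\mu-g)\Big|-\frac{H_Q}2\Big)_+ .
$$

Checking the cases $\hat f\ge g/3$ and $\hat f<g/3$ separately, we find that where $g>0$,

$$
g\varphi-e\ \ge\ \frac{e^2}{\hat f+g}\ \ge\ \frac{g\varphi^2}{12},\qquad|\varphi|\le\min\Big(2,\frac{3|e|}g\Big).\tag{7}
$$

Since $e$ is a polynomial on $Q$, and $\hat f+g\le2G_Q+E_Q$ there,

$$
E_Q^2\le CH_Q(E_Q+G_Q).\tag{8}
$$

For $t>0$, the sets $Q\cap\{\varphi>t\}$ and $Q\cap\{\varphi<-t\}$ belong to $\mathcal A_Q$. Indeed, when nonempty they are given by $g>(1+t)\hat f$ and $g<(1-t)\hat f$, respectively.

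**Lemma 1.** *For every $\Lambda\ge1$ there are $\theta,C>0$, depending only on $d,k,\Lambda$, with the following property. Let $\mathcal R$ be a set of cells of $\Omega$ on which $G_Q\le\Lambda\inf_Qg$ and $\delta_Q\le\Lambda G_Q$. Let the weights $w_Q\in(0,1]$ satisfy, whenever $|Q-Q'|\le k$,*

$$
|w_{Q'}-w_Q|\le\theta w_Q\ \text{ if }Q\in\mathcal R,\qquad w_{Q'}=w_Q\ \text{ if }Q\notin\mathcal R.
$$

*Then*

$$
\sum_Qw_QH_Q\le C\sum_{Q\in\mathcal R}w_Q\frac{\delta_Q^2}{G_Q}+C\sum_{Q\notin\mathcal R}w_QD_Q .
$$

*Proof.* Write $e=\sum e_iB_i$, and define $v=\sum v_iB_i$ by

$$
v_i=\max\{w_Qe_i\mid Q\subset\Omega\cap\operatorname{supp}B_i\}.
$$

On a cell $Q$ we have $v=w_Qe+\rho$, where $\rho=\sum(v_i-w_Qe_i)B_i$ is a nonnegative combination of B-spline pieces. Therefore

$$
\hat f+v=(1-w_Q)\hat f+w_Qg+\rho\quad\text{on }Q,
$$

and $\hat f+v\in\mathcal K$. Moreover, $\rho\le C\theta w_QE_Q$ if $Q\in\mathcal R$, and $\rho=0$ otherwise.

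By (6), the numbers $T_Q=\int_Qv/\hat f\,d\mu-\int_Qv$ have a nonpositive sum. Since $M\ge\hat f$ and $\rho\ge0$, we have $v/\hat f\ge w_Q\varphi+\rho/M$ at the observations. Writing $\mu=g+(\mu-g)$ and using (7), we obtain

$$
T_Q\ge w_QH_Q+w_Q\int_Q\varphi\,d(\mu-g)+\int_Q\rho\varphi+\int_Q\frac\rho M\,d(\mu-g).
$$

For $Q\notin\mathcal R$ this gives $T_Q\ge w_Q(H_Q/2-D_Q)$.

Now let $Q\in\mathcal R$, drop the subscripts, and put $a=E/(E+G)$. By (7), $|\varphi|\le Ca$ on $Q$. Also $0\le\rho/M\le C\theta wE/G$, and

$$
Q\cap\{\rho/M>t\}=Q\cap\{\rho>t\hat f\}\cap\{\rho>tg/3\}\in\mathcal A_Q.
$$

Integrating over level sets gives

$$
T\ge w\big[H-Ca\delta-C\theta E(a+\delta/G)\big].
$$

By (8), $Ga^2\le Ea\le CH$. Furthermore, $E\delta/G=a\delta+Ea\delta/G\le a\delta+\Lambda Ea$. By Young's inequality, any fixed multiple of $a\delta$ is at most $H/4+C\delta^2/G$. For small $\theta$ it follows that $T\ge w(H/2-C\delta^2/G)$. Summing over the cells proves the lemma. ∎

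**Lemma 2.** *Suppose $f\le3g$ on $\Omega$. On the event $\mathcal E$,*

$$
D_Q\le C\int_Q\frac{(f-g)^2}g+C\,\frac{\log^3n}n .
$$

*Proof.* By (7) and the Cauchy–Schwarz inequality,

$$
\Big|\int_Q\varphi(f-g)\Big|^2\le12H_Q\int_Q\frac{(f-g)^2}g.
$$

Also by (7), $P(Q\cap\{|\varphi|>t\})\le\min(1,36H_Q/t^2)$. Apply (5) to the level sets of $\varphi$, and integrate separately over $0<t<1/n$ and $1/n<t<2$. The result is

$$
\Big|\int_Q\varphi\,d(\mu-P)\Big|\le C\big(\sqrt{\lambda H_Q}\,\log n+\lambda\big).
$$

Young's inequality completes the proof. ∎

With $\mathcal R=\emptyset$ and $w_Q=1$, the two lemmas give a global bound, which is invariant under rescaling. For the unit cube with mesh size $h$, if $f\le3g$, then on $\mathcal E$,

$$
\int\frac{(\hat f-g)^2}{\hat f+g}\le C\int\frac{(f-g)^2}g+C\,\frac{\log^3n}{nh^d}.\tag{9}
$$

## C Proof of Theorem 1

Take $h=1$. We use the numbers $\varepsilon_Q$ only as upper bounds. By adding a constant that later tends to zero, we may assume that they are positive. For $0<\gamma\le1$, to be chosen below, put

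$$
\eta_Q=\sum_{Q'}e^{-\gamma|Q-Q'|}\varepsilon_{Q'} .
$$

We may assume that these sums are finite. They satisfy $\varepsilon_Q\le\eta_Q$ and $\eta_{Q'}\le e^{\gamma|Q-Q'|}\eta_Q$. Until $\gamma$ is chosen, all constants are independent of it.

A quadratic $q$ satisfies $\sup_Q|q|\le C\|q\|_Q$, because $Q\cap\{\pm q>0\}\in\mathcal A_Q$. Hence $\sup_Q|\ell_Q-\ell_{Q'}|\le C\eta_Q$ for adjacent cells. A quadratic bounded by one on a cell is bounded by $C(1+t)^2$ at distance $t$ from it. Summing along a shortest chain of cells therefore gives

$$
\sup_{Q'}|\ell_Q-\ell_{Q'}|\le C(1+t)^3e^{\gamma t}\eta_Q,\qquad t=|Q-Q'|.\tag{10}
$$

Since $\nu\ge0$, the negative part of $\ell_Q$ has integral at most $3^d\varepsilon_Q$ over $3Q$. By the mean value property, $\ell_Q+C_1\eta_Q\ge0$ on $2Q$ for some constant $C_1$. By Harnack's inequality, the supremum of this harmonic function on $Q$ is at most a constant times its infimum on $Q$.

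Let $Q(i)$ be the cell containing $\xi_i$. For a constant $A\ge C_1$ define

$$
g=\sum_i\big(\ell_{Q(i)}(\xi_i)+A\eta_{Q(i)}\big)B_i .
$$

Its coefficients are nonnegative, so $g\in\mathcal K$. By (3), $\sum\ell_Q(\xi_i)B_i=\ell_Q$. Together with (10), this shows that for a sufficiently large $A$,

$$
\eta_Q\le g-(\ell_Q+C_1\eta_Q)\le C\eta_Q\quad\text{on }Q.\tag{11}
$$

Consequently $G_Q\le C\inf_Qg$, $\eta_Q\le G_Q$, and $\delta_Q\le C\eta_Q$ for all $Q\subset\Omega$. Thus Lemma 1 applies with $\mathcal R$ the set of all cells of $\Omega$, and with $\Lambda$ independent of $\gamma$.

Choose $\gamma$ so that $e^{4k\gamma}-1\le\theta$. Fix $Q_0\subset\Omega$, write $t=|Q-Q_0|$, and take $w_Q=e^{-4\gamma t}$. By (10) and (11), $G_{Q_0}\le C(1+t)^3e^{\gamma t}G_Q$. Lemma 1 yields

$$
H_{Q_0}\le C\sum_Qe^{-4\gamma t}\frac{\eta_Q^2}{G_Q}\le C\frac{\eta_{Q_0}^2}{G_{Q_0}}\sum_Q(1+t)^3e^{-\gamma t}\le C\frac{\eta_{Q_0}^2}{G_{Q_0}} .
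$$

Since $\eta_{Q_0}\le G_{Q_0}$, inequality (8) now gives $E_{Q_0}^2\le C\eta_{Q_0}(E_{Q_0}+\eta_{Q_0})$. Hence $E_{Q_0}\le C\eta_{Q_0}$, and (11) completes the proof. ∎

## D Proofs of Theorem 2 and Corollary 1

Again take $h=1$. We bound the two sources of error in Theorem 1 by the risk of the kernel estimator.

**Lemma 3.** *Let $1\le p\le\infty$, $F\in L_p(\mathbb R^d)$, and $b=F-K*F$. There are harmonic quadratics $\ell_Q$ such that the sequence $\|F-\ell_Q\|_{L_p(3Q)}$ has $\ell_p$ norm at most $C\|b\|_p$.*

*Proof.* The Fourier transform $\widehat K$ is smooth, tends to zero at infinity, and satisfies $|\widehat K(\zeta)|<1$ for $\zeta\ne0$. Near the origin, $1-\widehat K(\zeta)=c_0|\zeta|^2+O(|\zeta|^3)$ with $c_0>0$.

Choose $\chi$ such that $\widehat\chi$ is smooth, compactly supported, and equal to one near zero. Choose a smooth $\psi\ge0$ that is positive at zero and supported where $\widehat\chi=1$. The function $1-\widehat K+\psi$ has no zeros and tends to one at infinity. By Wiener's lemma, its reciprocal is the transform of a finite measure. Put $U=\chi*F$. The identity

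$$
1-\widehat\chi=\frac{1-\widehat\chi}{1-\widehat K+\psi}\,(1-\widehat K)
$$

gives $\|F-U\|_p\le C\|b\|_p$.

Next consider the compactly supported multipliers

$$
\widehat\chi(\zeta)\Big(\frac{|\zeta|^2}{1-\widehat K(\zeta)}-\frac1{c_0}\Big),\qquad\frac{\widehat\chi(\zeta)\zeta^\alpha}{1-\widehat K(\zeta)}\quad(|\alpha|=3).
$$

Their derivatives of order $l$ are $O(|\zeta|^{1-l})$. In a smooth dyadic decomposition, the piece at $|\zeta|\asymp2^{-i}$ therefore has an inverse transform of $L_1$ norm $O(2^{-i})$. So these multipliers are transforms of integrable functions, and

$$
\|\Delta U\|_p+\sum_{|\alpha|=3}\|\partial^\alpha U\|_p\le C\|b\|_p .
$$

Each function on the left is unchanged by convolution with a fixed Schwartz function. Hence the sequence of its suprema over the cubes $3Q$ also has $\ell_p$ norm at most $C\|b\|_p$. Take for $\ell_Q$ the quadratic Taylor polynomial of $U$ at the center $x_Q$ of $Q$, minus $\Delta U(x_Q)|x-x_Q|^2/(2d)$. Taylor's theorem gives the claim. ∎

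**Lemma 4.** *Let $1\le p<\infty$ and $R^p=\mathbb E\|K*\mu-f\|_p^p$. Then*

$$
\|f-K*f\|_p\le R,\qquad\|K*f\|_\infty\le CR^{1/3},\qquad n^{-p}\sum_Q\mathbb EN_Q^{p/2}\le CR^p .
$$

*Proof.* The first bound is Jensen's inequality.

For the second, put $b=f-K*f$ and write $K*f=K^{*m}*f+\sum_{i=1}^{m-1}K^{*i}*b$. We have $\widehat K\in L_2$ and $|\widehat K(\zeta)|\le\exp(-c\min(|\zeta|^2,1))$, so $\|K^{*m}\|_\infty\le Cm^{-1/2}$. By Hölder's inequality, $\|K*f\|_\infty\le Cm^{-1/2}+CmR$. If $R\le1$, take $m=\lceil R^{-2/3}\rceil$. If $R>1$, use the boundedness of $K$.

For the third, choose $a>0$ and a ball with center $x_0$ on which $K\ge2a$. If $\|K*f\|_\infty>a/2$, then $R\ge c$ by the second bound. The claim follows in this case from $\sum N_Q^{p/2}\le\sum N_Q^p\le n^p$.

Suppose therefore that $\|K*f\|_\infty\le a/2$, and let $X_1',\dots,X_n'$ be an independent copy of the sample. By symmetry and Khintchine's inequality,

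$$
2^pR^p\ge c\,n^{-p}\int\mathbb E\Big(\sum_i\big(K(x-X_i)-K(x-X_i')\big)^2\Big)^{p/2}dx .
$$

Divide each cell into a fixed number of equal subcubes $S$ of diameter less than the radius of the ball, and put $N_S=n\mu(S)$. Let $x\in x_0+S$. Then $K(x-X_i)\ge2a$ whenever $X_i\in S$. By Markov's inequality, the independent events $K(x-X_i')\le a$ have probability at least $1/2$.

Given the sample, the inner sum is thus at least $a^2N_S/2$ with probability at least $1/2$. The integrand is therefore at least $c\,\mathbb EN_S^{p/2}$ on $x_0+S$. These sets are disjoint, and $N_Q^{p/2}\le C\sum_{S\subset Q}N_S^{p/2}$. ∎

*Proof of Theorem 2.* Let $F\in L_p(\mathbb R^d)$ be nonnegative and equal to $f$ on $\Omega$. Apply Theorem 1 with $\nu=\mu+F\mathbf 1_{\Omega^c}\,dx$ and the quadratics of Lemma 3. Then

$$
\varepsilon_Q\le\|F-\ell_Q\|_{L_p(3Q)}+\max_{|Q'-Q|\le1}Z_{Q'} .
$$

Young's convolution inequality gives, for every sample and every $1\le p\le\infty$,

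$$
\|\hat f-f\|_{L_p(\Omega)}\le C\big(\|F-K*F\|_p+\|(Z_Q)\|_{\ell_p}\big).\tag{12}
$$

If $f\notin L_p$, the kernel risk is infinite. Otherwise take $F=f$. A cell $Q$ outside $\Omega$ contains no observations, so $\int_Qf\le Z_Q$. By equivalence of norms for $\ell_Q$,

$$
\|f\|_{L_p(Q)}\le C\big(\|f-\ell_Q\|_{L_p(Q)}+Z_Q\big).
$$

Thus (12) holds with $\mathbb R^d$ in place of $\Omega$. Raise it to the power $p$, take expectations, and use (4) and Lemma 4. ∎

*Proof of Corollary 1.* Among $M$ densities, the minimum distance rule selects one whose $L_1$ error is at most three times the smallest error, plus a term of expectation $O(\sqrt{\log(2M)/n})$ (Devroye and Lugosi, 2001, Chapter 6). We apply this conditionally on the first half of the sample. Here $M=O(\log n)$.

Fix a bandwidth $h$, and let $R$ be its $L_1$ kernel risk. Let $h'$ be the power of two in $(h/2,h]$, and rescale so that $h'=1$. This dilates $K$ by a factor between one and two, and the constants in Lemmas 3 and 4 are uniform over such dilations. Cell counts can only decrease when observations are removed. The proof of Theorem 2 therefore shows that the half-sample estimator with mesh size $h'$ has risk at most $CR$.

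This mesh size is a candidate unless $D>\sqrt d$ or $D<n^{-2}$. In the first case $X_1$ is alone in its cell within the half-sample. By exchangeability, this has probability at most $(2/n)\sum_Q\mathbb E\sqrt{N_Q}\le CR$.

For the second case, let $\pi(x)$ be the probability that one of the other observations is within $n^{-2}$ of $x$. Then $\int\pi\le C/n$, and

$$
\int\pi f\le\|f-K*f\|_1+\|K\|_\infty\int\pi\le R+C/n .
$$

All $L_1$ errors are at most two, so $\mathbb E\|\hat f^*-f\|_1\le CR+C\sqrt{\log n/n}$.

It remains to absorb the last term. By Lemma 4, $P(Q)\le C\|K*f\|_\infty\le CR^{1/3}$. A binomial variable with mean $m$ has expected square root at least $c\min(m,\sqrt m)$. Lemma 4 then gives

$$
R\ge c\sum_QP(Q)\min\big(1,(nP(Q))^{-1/2}\big)\ge c\min\big(1,(nR^{1/3})^{-1/2}\big).
$$

Hence $R\ge cn^{-3/7}$, which suffices. ∎

## E Proof of Theorem 3

In case (b) we need a comparison spline whose relative error is small even near the zeros of the density.

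**Lemma 5.** *Let $0<s\le k+1$, $r=\lceil s\rceil-1$, and $m\in\mathbb N$. Let $F\ge0$ on $[0,m]$ satisfy $|F^{(r)}(x)-F^{(r)}(y)|\le|x-y|^{s-r}$. Then $[0,m]$ can be cut, at integers at least $2k$ apart, into blocks of length at most $C$, and there is a spline $g$ with unit mesh such that:*

*(i) $F\le g\le F+Cg/G_Q$ on each cell $Q$, where $G_Q=\sup_Qg$;*

*(ii) $c\le G_{Q'}\le C(1+|Q-Q'|)^sG_Q$ for all cells $Q,Q'$;*

*(iii) $G_Q\le C\inf_Qg$ for the $k$ cells on either side of each cut.*

*The constants depend only on $k$ and $s$.*

*Proof.* **The cuts.** Divide $[0,m]$ into windows of length $4(k+1)^2$, ignoring a shorter remainder. On a window, $F$ is within $C$ of a Taylor polynomial $T$ of degree at most $r\le k$.

Choose an integer $x$ such that $[x-k,x+k]$ lies in the window and, if $T\not\equiv0$, such that $x$ is at distance at least $k+1$ from the real part of every root of $T$. This is possible because each root excludes at most $2k+2$ integers. On $[x-k,x+k]$, the function $|T|$ varies by a factor of at most $(2k+1)^k$. Hence $F+1$ varies there by a bounded factor. We cut at $x$.

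**One block.** Let $J$ be a block and $A=\max_JF$. Suppose that $A$ is at least a large constant $A_0$. We claim that some polynomial $q$ of degree at most $r$ satisfies

$$
|F-q|\le C_2F/A\quad\text{on }J.\tag{13}
$$

By adding a small constant and passing to the limit, we may assume $F>0$. We interpolate at weighted Fekete points, that is, at points $x_0,\dots,x_r\in J$ that maximize

$$
\prod_{i<l}|x_i-x_l|\Big/\prod_iF(x_i).
$$

Put $\pi_i(x)=\prod_{l\ne i}(x-x_l)$ and $a_i=F(x_i)/\pi_i(x_i)$. The interpolant is $q=\sum a_i\pi_i$. Replacing $x_i$ by $x$ cannot increase the maximum, so

$$
|a_i\pi_i(x)|\le F(x)\quad\text{on }J.
$$

For each $i$, Newton's formula expresses $F-q$ as $\pi_i$ times the difference of two divided differences of $F$ of order $r$. The oscillation of $F^{(r)}$ on $J$ is bounded, so $|F-q|\le C|\pi_i|\le C$. Thus $\max_J|q|\ge A/2$, and $|a_i|\ge cA$ for some $i$. For this $i$ we have $|\pi_i|\le CF/A$, which proves (13).

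Set $q_J=(1+2C_2/A)q$ if $A\ge A_0$, and $q_J=A_0$ otherwise. In both cases,

$$
F\le q_J\le F+\frac{Cq_J}{1+A}\ \text{ on }J,\qquad\sup_Qq_J\asymp1+A\ \text{ for each cell }Q\subset J.\tag{14}
$$

On the $k$ cells of $J$ next to a cut, we also have $\inf_Qq_J\ge c(1+A)$. This is clear if $A<A_0$. Otherwise $\sup_QF\ge cA-C$, with constants independent of $A_0$. Since $F+1$ varies by a bounded factor on $Q$, the bound follows once $A_0$ is large enough.

**Joining the blocks.** Expand each $q_J$ in B-splines. Let the coefficient of $B_i$ in $g$ be the largest of its coefficients in those $q_J$ whose block shares a cell with its support. Then $g\ge q_J$ on $J$, with equality except on the $k$ cells next to a cut.

The polynomials on the two sides of a cut are both within $C$ of the Taylor polynomial of $F$ at the cut, each on an adjacent cell. Their B-spline coefficients near the cut therefore differ by at most $C$. Hence $g\le q_J+C$ on $J$. With (14) and the lower bound for $q_J$ near the cuts, this proves (i) and (iii). Finally, $G_Q\asymp1+\sup_QF$, and (ii) follows from Taylor's theorem. ∎

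*Proof of Theorem 3.* Since $\|\hat f\|_\infty\le Ch^{-d}\le Cn$, we may assume that $n$ is large and disregard the complement of $\mathcal E$. It suffices to show that on $\mathcal E$,

$$
\|\hat f-f\|_p\le C\big(h^s+h^{d/p-d}\|(Z_Q)\|_{\ell_p}\big).\tag{15}
$$

Indeed, $P(Q)\le Lh^d$. By (4), $\mathbb EZ_Q^p\le C(h^d/n)^{p/2}$ for finite $p$. By (5), $\max_QZ_Q\le C\sqrt{h^d\lambda}$ on $\mathcal E$. For the stated choices of $h$, the last term of (15) therefore contributes $O(h^s)$ to the risk.

In case (a), apply (12) to a nonnegative Hölder extension $F$ of $f$, with the normal kernel. The bias at bandwidth $h$ is at most $Ch^s$ uniformly. After multiplying $F$ by a fixed smooth cutoff, it is also at most $Ch^s$ in $L_p$. Rescaling gives (15).

In case (b), rescale to unit mesh, so that the density becomes $hf(hx)$, and put $\beta=Lh^{1+s}$. Apply Lemma 5 to this density divided by $\beta$, and multiply the resulting spline by $\beta$. Writing $f$ for the rescaled density, we obtain $g\in\mathcal K$ with

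$$
0\le g-f\le C\beta,\qquad G_Q\ge c\beta,\qquad\int_Q\frac{(f-g)^2}g\le\frac{C\beta^2}{G_Q}.
$$

Since $\lambda\le\beta$, inequality (5) gives $Z_Q\le C\sqrt{\lambda G_Q}$. Hence $\delta_Q\le Z_Q+C\beta\le CG_Q$.

For a sufficiently large constant $\Lambda\ge2$, let $\mathcal R$ be the set of cells with $G_Q\le\Lambda\inf_Qg$. It includes the cells in (iii). For $Q\notin\mathcal R$, the number $G_Q$ is at most twice the oscillation of $g$ on $Q$, so $G_Q\le Ch^{1+\min(s,1)}$. As $h/n\le C\beta^2$, it follows that $\log^3n/n\le C\beta^2/G_Q$ on these cells. By Lemma 2, they satisfy $D_Q\le C\beta^2/G_Q$.

Fix $Q_0$, and let $w_Q=(1+\theta)^{-l}$, where $l$ is the number of cuts between $Q$ and $Q_0$. These weights satisfy the hypothesis of Lemma 1. Since the blocks have bounded length,

$$
H_{Q_0}\le C\sum_Qe^{-c|Q-Q_0|}\,\frac{\beta^2+Z_Q^2}{G_Q}.
$$

This shows that $H_{Q_0}\le C\beta$. By (ii), it also shows that

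$$
G_{Q_0}H_{Q_0}\le C\sum_Qe^{-c|Q-Q_0|}(\beta^2+Z_Q^2),
$$

with a smaller $c$. From (8) we have $E_{Q_0}\le C(H_{Q_0}+\sqrt{G_{Q_0}H_{Q_0}})$. Therefore

$$
\sup_{Q_0}|\hat f-f|\le C\beta+C\sum_Qe^{-c|Q-Q_0|}Z_Q .
$$

Young's convolution inequality and rescaling give (15). ∎

## F Proof of Theorem 4

**The upper bound.** Adding a constant to a standard spline approximant gives a positive spline $g$ with $f\le g\le f+Ch^s$. Then $\int(f-g)^2/g\le Ch^s$. By (9) and the Cauchy–Schwarz inequality, on $\mathcal E$,

$$
\|\hat f-f\|_1^2\le C\Big(h^s+\frac{\log^3n}{nh^d}\Big).
$$

Balancing the two terms proves the bound.

For the lower bound we may assume that $h\le h_0$ for a small constant $h_0$. Indeed, only finitely many spline spaces have larger mesh size, and the class contains a density that lies in none of them.

**Fine meshes.** Let $f=1$. For a B-spline supported in the cube, put $Y_i=\int B_i\,d\mu/\int B_i$. Suppose that $|\hat f-1|\le t\le1/2$ on its support. Then (6) applies to $v=\pm B_i/2$, so $\int B_i/\hat f\,d\mu=\int B_i$, and $|Y_i-1|\le t$. Hence

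$$
\sup_{\operatorname{supp}B_i}|\hat f-1|\ge\min(1/2,|Y_i-1|).
$$

If $nh^d\ge1$, then $Y_i$ has mean one, variance of order $(nh^d)^{-1}$, and fourth central moment $O((nh^d)^{-2})$. By the Paley–Zygmund inequality, $|Y_i-1|\ge c(nh^d)^{-1/2}$ with probability at least $c$. If $nh^d<1$, then $Y_i=0$ with probability at least $c$. Using equivalence of norms and summing over $i$, we obtain

$$
\mathbb E\|\hat f-1\|_p\ge\mathbb E\|\hat f-1\|_1\ge c\min\big(1,(nh^d)^{-1/2}\big).
$$

This proves (2) for $h\le n^{-1/(2\sigma+d)}$.

**Coarse meshes: the density.** Let $h>n^{-1/(2\sigma+d)}$ and $m=1/h$. We use coordinates $(x,y,z)\in[0,m]\times[0,m]\times[0,m]^{d-2}$ in which the mesh size is one. We leave function values unchanged, so integrals over the original cube carry a factor $h^d$.

Let $\tau\in(0,1)$ be a small constant. Until $\tau$ is fixed below, $c$ and $C$ are independent of it, although $h_0$ may depend on it. Put

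$$
\omega=h^{s/(2j)-1},\qquad\kappa=\tau^{-1}\omega^{1-1/(2j)},\qquad t=y-m/2-\kappa x .
$$

Then $\omega\le\tau\kappa$, and both $\omega$ and $\kappa$ tend to zero with $h$. The polynomial

$$
g_0=h^s+(ht)^{2j}=h^s\big(1+(t/\omega)^{2j}\big)
$$

belongs to $\Pi$, because $2j\le k$.

From now on $B_i$ denotes a univariate B-spline. Define

$$
\psi(x)=\sum_{i\in\mathbb Z}(-1)^i(x-\xi_i)^jB_i(x).
$$

This function is continuous and has period two. On each unit cell it is a polynomial of degree exactly $k+j$, with leading coefficient $\pm2^k/k!$. Choose a smooth periodic $\psi_0$ with $|\psi-\psi_0|\le\tau$, and set

$$
f=a\big(g_0+bh^s\psi_0(x)\big).
$$

Here $b=b(\tau)>0$ is small, and $a\asymp1$ makes $f$ a density. For small $b$ the formula defines a nonnegative function on $\mathbb R^d$. In the original coordinates its Hölder norm on a fixed neighborhood of the cube is bounded in terms of $d$ and $s$. Multiplication by a fixed cutoff shows that $f\in\mathcal F^s(L_0)$.

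**A spline that fits well near $t=0$.** Put $y_i=m/2+\kappa\xi_i$. Expand $((y-y_i)/\kappa)^j$ in B-splines, and keep only the terms whose support meets $[y_i-2,y_i+2]$. Call the result $q_i(y)$, and define

$$
v=\sum_i(-1)^iB_i(x)q_i(y),\qquad g=a(g_0+bh^sv).
$$

For $|t|\le1$ we have $v=\sum(-1)^iB_i(x)(x-\xi_i+t/\kappa)^j$. Also $|v|\le C\kappa^{-j}$ everywhere, and $v=0$ for $|t|>k+4$. Therefore

$$
|v-\psi(x)|\le C\big(|t/\kappa|+|t/\kappa|^j\big)\qquad\text{for }|t|\le k+4 .
$$

In particular $h^s|v|\le Cg_0$. For small $b$, both $f$ and $g$ lie between $ag_0/2$ and $3ag_0/2$. Thus $g\in\mathcal K$ and $f\le3g$.

For each $x$,

$$
\int_{\mathbb R}\frac{(\psi_0-v)^2}{1+(t/\omega)^{2j}}\,dt\le C\Big(\tau^2\omega+\omega\Big(\frac\omega\kappa\Big)^2+\Big(\frac\omega\kappa\Big)^{2j}+\omega^{2j}\Big)\le C\tau^2\omega .
$$

The four terms come from $\psi_0-\psi$, from $|t/\kappa|$ when $j\ge2$, from $|t/\kappa|^j$, and from the region $|t|>k+4$. On the original cube it follows that $\int(f-g)^2/g\le C\tau^2b^2h^{s+1}\omega$.

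We have $h^{s+1}\omega=h^{s+s/(2j)}$ and $2\sigma>s+s/(2j)$. Since $h>n^{-1/(2\sigma+d)}$, the last term of (9) is $o(h^{s+1}\omega)$ as $n\to\infty$, uniformly in $h$. Hence, on $\mathcal E$ and for large $n$,

$$
\int_{[0,m]^d}\frac{(\hat f-g)^2}{\hat f+g}\le C\tau^2b^2h^s\omega\,m^{d-1}.\tag{16}
$$

**A good fit forces a large error.** Over each of the $m^{d-1}$ unit cubes in the variables $(x,z)$, consider the slab $|t|\le\omega$. Since $\omega\le\kappa$, all but a fraction $O(\kappa+h)$ of these slabs lie inside a single cell. By (16), at least a third of the slabs lie inside a single cell and contribute at most $C\tau^2b^2h^s\omega$ to the integral.

Fix such a slab, contained in the cell $Q$, and let $E$ be the supremum of $|\hat f-g|$ on the slab. The slab is an affine image of a cube, its volume is $2\omega$, and $g\le Ch^s$ on it. Equivalence of norms gives

$$
\frac{E^2}{E+h^s}\le C\tau^2b^2h^s,\qquad\text{so}\qquad E\le C\tau bh^s .
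$$

On $Q$, the function $u=\hat f-ag_0$ belongs to $\Pi$. Its restriction to $t=0$ differs from $abh^s\psi(x)$ by a polynomial of bounded degree and size at most $C\tau bh^s$. Now fix $\tau$ sufficiently small. Differentiating this restriction $k+j$ times in $x$ gives

$$
\big|(\partial_x+\kappa\partial_y)^{k+j}u\big|\ge cbh^s\quad\text{on }Q\cap\{t=0\}.
$$

But $u$ has degree at most $k$ in $x$. Every nonzero term in the expansion of the left-hand side therefore contains at least $j$ factors $\kappa$. It follows that $\|u\|_{L_1(Q)}\ge cbh^s\kappa^{-j}$. Since $|f-ag_0|\le Cbh^s$ and $\kappa$ is small, $\|\hat f-f\|_{L_p(Q)}$ obeys a lower bound of the same order.

There are at least $m^{d-1}/3$ such cells. Returning to the original cube, we find that on $\mathcal E$,

$$
\|\hat f-f\|_p\ge c\,h^{s+1/p}\kappa^{-j}\ge c\,h^\sigma\ge c\,n^{-\sigma/(2\sigma+d)},
$$

where the constants now include the fixed values of $\tau$ and $b$. This proves (2) for the remaining mesh sizes. ∎
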